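# Minimax Optimality and Uniqueness up to Constants of Rank-Dependent Regularization for Convex Lipschitz Losses with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) is a convex way to penalize the variability of a loss. Jin, Laeven and Lam observed numerically that outliers cancel this benefit for ϕ-divergence DRO, but not for their rank-dependent *dual* DRO. We show that a dual DRO model is optimal and that its form is forced.

We consider convex losses on a compact convex subset of $\mathbb R^d$. For every observation, corrupted or not, the Lipschitz constant times the diameter is at most $M$ in a common norm. No moments are assumed. Let $\kappa=(d+\log(1/\delta))/n$. One dual DRO model, tuned by $\kappa$ alone, has regret $O(\sqrt{M\mathsf m\kappa}+M\kappa+M\eta)$ with probability $1-\delta$. Here $\mathsf m$ is the maxiance of the optimal loss, truncated at $M$, and $\eta$ is the fraction of adversarial outliers. For $\delta\le1/20$ and $\kappa\le1/2$ this rate is minimax.

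Conversely, let $\delta\le1/20$ and take any convex, monotone, symmetric and translation-equivariant function of the sample losses that attains the rate for all $M$, $\mathsf m$ and $\eta$. Its penalty agrees with ours up to constant factors and a term of order $\kappa$ times the range of the losses. As $\kappa\to0$, no such function attains the corresponding rate for the truncated standard deviation.

## 1 Introduction

The aim of data-driven optimization is to solve

$$\min_{\mathbf x\in\mathcal X}\ \mathbb E_{\mathbb P_0}[l(\mathbf x,\xi)] \tag{1}$$

when $\mathbb P_0$ is known only through observations $\xi_1,\dots,\xi_n$. Many methods choose a function $\rho:\mathbb R^n\to\mathbb R$ and solve

$$\min_{\mathbf x\in\mathcal X}\ \rho\big(l(\mathbf x,\xi_1),\dots,l(\mathbf x,\xi_n)\big). \tag{2}$$

Sample average approximation (SAA) takes the mean $\rho(\mathbf y)=\bar y$. Primal, or ϕ-divergence, DRO takes

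$$\rho(\mathbf y)=\max\Big\{\mathbf q^T\mathbf y:\ \mathbf q\ge0,\ \sum_iq_i=1,\ \frac1n\sum_i\phi(nq_i)\le r\Big\}. \tag{3}$$

For smooth ϕ and small $r$, this is close to the mean plus a multiple of the standard deviation. Duchi and Namkoong [2019] showed what the penalty buys: if the optimal loss has little variance, the regret can fall from order $n^{-1/2}$ to nearly $n^{-1}$.

Jin, Laeven and Lam (henceforth JLL) proposed dual DRO. It weights the losses by rank and penalizes the maxiance, that is, Gini's mean difference. In their median experiment, SAA, primal DRO and dual DRO succeed in 26, 50 and 86 of 100 trials. With under 1% of outliers, the counts become 22, 22 and 84.

A short calculation shows what can go wrong. Let $\mathbf y=(t,z_2,\dots,z_n)$, and let $\bar z$ be the mean of the $z_i$. As $t\to\infty$, the standard deviation of $\mathbf y$ equals $\frac{\sqrt{n-1}}{n}(t-\bar z)+O(1/t)$. It no longer sees the spread of the $z_i$, so one outlier *masks* the penalty. The maxiance $\frac1{2n^2}\sum_{i,j}|y_i-y_j|$ keeps every term $|z_i-z_j|$.

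The statistical theory of JLL is asymptotic and concerns optimal values. It leaves open how good the decisions are, and whether another convex model would do better. We answer both questions for Lipschitz losses. Write $\overline F_{\mathbf y}(t)=\#\{i:y_i>t\}/n$, so that the maxiance is $\int\overline F_{\mathbf y}(1-\overline F_{\mathbf y})\,dt$. The optimal model takes a square root under this integral:

$$\rho_\star(\mathbf y)=\bar y+\int_{\mathbb R}\psi_\star\big(\overline F_{\mathbf y}(t)\big)dt,\qquad \psi_\star(u)=\min\Big\{\tfrac12u(1-u),\ 18\sqrt{\kappa u(1-u)}\Big\}. \tag{4}$$

Our results concern convex losses with a common Lipschitz bound that the outliers also obey. The converse statements in the first two items, and the last statement in the third, assume $\delta\le1/20$.

- We prove a finite-sample oracle inequality for a family of dual DRO models under adversarial corruption, with no moment assumption and no extra logarithm. For $\kappa\le1/2$, model (4) attains the minimax regret without knowing the scale, the maxiance or the fraction of outliers.
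- Every convex, monotone, symmetric and translation-equivariant $\rho$ with this adaptive guarantee has the penalty in (4), up to constant factors and an additive term of order $\kappa$ times the range of $\mathbf y$.
- For large $n$, model (3) has regret of order $n^{-1/2}$ with constant probability on a problem where (4) achieves $n^{-1}$. This holds for every radius and every ϕ that is finite on $(0,\infty)$ and vanishes only at 1. Moreover, no $\rho$ in the class above adapts to the truncated variance with a bounded constant.

The closest earlier result is the oracle inequality of Duchi and Namkoong [2019], which gives a convex counterpart to the variance penalty of Maurer and Pontil [2009]. For Lipschitz classes it uses $d\log n$ in place of $d$, and it requires a bounded loss and clean data. Unlike ours, it has leading constant one and does not use convexity. Van Parys et al. [2021] and Bennouna and Van Parys [2021] identify relative entropy DRO and variance penalization as asymptotically optimal for out-of-sample disappointment. Our criterion is finite-sample regret with outliers, and it selects a different model.

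Outlier-robust variants of DRO include Zhai et al. [2021] and Nietert et al. [2023]. Dellaporta et al. [2026] bound the excess risk of kernel DRO under contamination, with a statistical term of order $n^{-1/2}$. Mulumudi et al. [2026] treat contaminated conditional value-at-risk by median-of-means. The functional $\int\sqrt{F(1-F)}$ is known from empirical Wasserstein distances [del Barrio et al., 1999]. One-sided versions appear in insurance [Wang, 1998] and in learning bounds [Cortes et al., 2019]. We know of no earlier result showing that a regularizer must have this form.

Section 2 fixes the setting. Sections 3 and 4 treat optimality and uniqueness, Section 5 turns to variance regularization, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Losses, Outliers and Regret

A problem is *admissible with scale* $M>0$ if:

- $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex;
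- $l$ is convex in $\mathbf x$ and measurable in $\xi$;
- in some norm, $\mathcal X$ has diameter at most 1 and $l(\cdot,\xi)$ is $M$-Lipschitz for every $\xi$ in the sample space.

The level of the loss is unrestricted. Examples on a bounded feasible set are the newsvendor problem with arbitrary demand, and median, quantile or Huber regression with bounded covariates and arbitrary responses.

The *regret* $\mathcal E(\mathbf x)=\max_{\mathbf x'\in\mathcal X}\mathbb E[l(\mathbf x,\xi)-l(\mathbf x',\xi)]$ is finite even if the loss has no mean. We write $\mathbf x^*$ for any decision with zero regret. A sample is *η-corrupted* if an adversary inspects $n$ i.i.d. draws from $\mathbb P_0$ and replaces at most $\eta n$ of them by arbitrary points of the sample space.

Let $Y,Y'$ be independent copies of $l(\mathbf x,\xi)$. The truncated maxiance and variance are

$$\mathsf m(\mathbf x)=\tfrac12\mathbb E\min\{|Y-Y'|,M\},\qquad \sigma^2(\mathbf x)=\tfrac12\mathbb E\min\{|Y-Y'|^2,M^2\}.$$

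We also use

$$\Lambda(\mathbf x)=\inf_{a\in\mathbb R}\int_0^M\sqrt{\mathbb P_0(|Y-a|>t)}\,dt.$$

For $0<\kappa\le1$,

$$\sigma^2\le M\mathsf m,\qquad \Lambda^2\le2M\mathsf m,\qquad \Lambda\le M\sqrt\kappa+\sigma\sqrt{\log(1/\kappa)}. \tag{5}$$

The last two follow from Cauchy–Schwarz and averaging over $a=Y'$. For the third, split the integral at $M\sqrt\kappa$ and use the weights $t^{1/2}$ and $t^{-1/2}$.

### 2.2 Convex Formulations and Dual DRO

A *convex formulation* is a function $\rho:\mathbb R^n\to\mathbb R$ that is convex, nondecreasing and invariant under permutations, with $\rho(\mathbf 0)=0$ and $\rho(\mathbf y+a\mathbf 1)=\rho(\mathbf y)+a$. Problem (2) is then convex. The class contains SAA, constrained and penalized ϕ-divergence DRO, and all concave distortion risk measures.

Every convex formulation satisfies $\rho(\mathbf y)\ge\bar y$. One corrupted loss $N\|\mathbf x-\mathbf x_0\|$ therefore drags the solution to $\mathbf x_0$ as $N\to\infty$. This is why the slopes of the outliers must be bounded.

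A *profile* is a concave function $\psi$ on $[0,1]$ with $\psi(u)=\psi(1-u)$ and $0\le\psi(u)\le u/2$. It defines

$$V_\psi(\mathbf y)=\int_{\mathbb R}\psi\big(\overline F_{\mathbf y}(t)\big)dt,\qquad \rho_\psi(\mathbf y)=\bar y+V_\psi(\mathbf y).$$

Thus $\rho_\psi$ gives the $i$-th largest loss the weight $\frac1n+\psi(\frac in)-\psi(\frac{i-1}n)$. These weights are nonincreasing in $i$, so $\rho_\psi(\mathbf y)$ is the maximum of $\mathbf q^T\mathbf y$ over their permutations $\mathbf q$ [Bertsimas and Brown, 2009]. In particular,

$$V_\psi\text{ is a seminorm, and all weights lie in }\big[\tfrac1{2n},\tfrac3{2n}\big]. \tag{6}$$

Values and subgradients of $\rho_\psi$ cost one sort.

Up to a constant factor, $\rho_\psi$ is the outcome-shift model of JLL with penalization constant 1, if their smoothness requirement on ϕ is dropped. To see this, put $h(u)=u+\psi(u)$ and $\phi(t)=\max_{u\in[0,1]}\{h(u)/h'(0)-tu\}+(t-1)_+^2$. Then $\inf_{t\ge0}\{ut+\phi(t)\}=h(u)/h'(0)$.

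**Further Notations.** Throughout, $\delta\in(0,1)$ and $\kappa=(d+\log(1/\delta))/n$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\hat{\mathbb P}_n$ and $\hat{\mathbb E}_n$ for the *uncorrupted* empirical law and mean. Also, $\operatorname{osc}(\mathbf y)=\max_iy_i-\min_iy_i$ and $\mathbf q(T)=\sum_{i\in T}q_i$, and

$$W(\mathbf y)=\int_{\mathbb R}\sqrt{\overline F_{\mathbf y}(t)\big(1-\overline F_{\mathbf y}(t)\big)}\,dt.$$

## 3 Minimax Optimality of Dual DRO

We begin with a deterministic inequality that rules out masking. Think of $\mathbf y$ as the losses of one decision and $\mathbf y+\mathbf z$ as those of a competitor.

**Proposition 1.** *For every profile $\psi$, all $\mathbf y\in\mathbb R^n$, $\mathbf z\in[-M,M]^n$ and $a\in\mathbb R$,*

$$\rho_\psi(\mathbf y+\mathbf z)-\rho_\psi(\mathbf y)\ \ge\ \rho_\psi(\mathbf z)-12\int_0^M\psi\Big(\tfrac12\overline F_{|\mathbf y-a\mathbf 1|}(t)\Big)dt.$$

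The competitor is charged for the variability of $\mathbf z$. The correction depends on how many entries of $\mathbf y$ are far from $a$, but not on how far beyond $M$ they lie.

The next theorem bounds the regret by the cost of regularizing a good decision plus the amount by which the profile falls short of the sampling noise. That shortfall is

$$\Gamma_\psi=\max_{u\in[0,1]}\Big\{18\sqrt{\kappa u(1-u)}-\psi(u)\Big\}.$$

**Theorem 1.** *Consider an admissible problem with scale $M$, an η-corrupted sample and a profile $\psi$. With probability at least $1-\delta$, every solution $\hat{\mathbf x}$ of (2) with $\rho=\rho_\psi$ satisfies*

$$\mathcal E(\hat{\mathbf x})\le C\inf_{\mathbf x\in\mathcal X,\,a\in\mathbb R}\Big\{\mathcal E(\mathbf x)+\int_0^M\psi\Big(\tfrac12\mathbb P_0(|l(\mathbf x,\xi)-a|>t)\Big)dt\Big\}+CM(\Gamma_\psi+\kappa+\eta).$$

For $\psi(u)=\lambda u(1-u)$ we have $\Gamma_\psi\le81\kappa/\lambda$, and for $\psi_\star$ we have $\Gamma_{\psi_\star}\le162\kappa$. This gives the following two cases.

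**Corollary 1.** *In the setting of Theorem 1, each of the following holds with probability at least $1-\delta$.*

1. *For $0<\lambda\le1/2$, minimizing the mean plus $\lambda$ times the maxiance gives*
$$\mathcal E(\hat{\mathbf x})\le C\inf_{\mathbf x}\{\mathcal E(\mathbf x)+\lambda\,\mathsf m(\mathbf x)\}+CM(\kappa/\lambda+\eta).$$
2. *Model (4) gives*
$$\mathcal E(\hat{\mathbf x})\le C\inf_{\mathbf x}\{\mathcal E(\mathbf x)+\sqrt\kappa\,\Lambda(\mathbf x)\}+CM(\kappa+\eta).$$
*In particular, for an absolute constant $K$,*
$$\mathcal E(\hat{\mathbf x})\le K\Big(\sqrt{M\,\mathsf m(\mathbf x^*)\,\kappa}+M\kappa+M\eta\Big). \tag{7}$$

Mean-maxiance regularization reaches (7) when $\lambda$ is tuned to the unknown ratio $\mathsf m(\mathbf x^*)/M$. Model (4) needs no such knowledge. No method, convex or not, improves on (7) over the admissible class.

**Theorem 2.** *Let $\delta\le1/20$, $\kappa\le1/2$, $\alpha\in[0,1/4]$ and $\eta\in[0,1]$. For every decision rule there are an admissible problem with $M=1$ and $\mathsf m(\mathbf x^*)\le\alpha$, and an η-corruption, such that with probability greater than $\delta$,*

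$$\mathcal E(\hat{\mathbf x})\ge c\big(\sqrt{\alpha\kappa}+\kappa+\eta\big).$$

## 4 Uniqueness of the Optimal Regularizer

Fix $n$, $d$, $\delta$ and $K\ge1$. Call a convex formulation *$K$-optimal* if, for every admissible problem in $\mathbb R^d$ of any scale, every $\eta$ and every η-corruption, at least one solution of (2) satisfies (7) with probability at least $1-\delta$. This definition does not mention ranks or the functional $W$.

**Theorem 3.** *Let $\delta\le1/20$. Every $K$-optimal convex formulation satisfies, for all $\mathbf y\in\mathbb R^n$,*

$$\frac cK\sqrt\kappa\,W(\mathbf y)-\kappa\operatorname{osc}(\mathbf y)\ \le\ \rho(\mathbf y)-\bar y\ \le\ 3K\big(\sqrt\kappa\,W(\mathbf y)+\kappa\operatorname{osc}(\mathbf y)\big).$$

The penalty in (4) lies between $18\sqrt\kappa W-162\kappa\operatorname{osc}$ and $18\sqrt\kappa W$. Hence, for bounded $K$, every $K$-optimal formulation has this penalty up to constant factors and a multiple of $\kappa\operatorname{osc}$. We claim only that the condition is necessary.

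The lower bound is the main point. To avoid overfitting, the worst-case weights must be able to add mass of order $\sqrt{\kappa u}$ to any fraction $u$ of the data. A divergence ball can do this for each $u$ separately. Now turn that fraction into distant outliers. They hold on to the added mass, and the model must still protect a larger fraction of the remaining data. Repeating the argument produces a *single* weight vector that adds mass of order $\sqrt{\kappa u}$ at all scales at once. The convex hull of its permutations is a dual DRO ambiguity set.

## 5 Limits of Variance Regularization

Masking costs primal DRO its whole advantage in rate over SAA, whatever the radius.

**Proposition 2.** *Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, finite on $(0,\infty)$ and zero exactly at 1. Let $r\ge0$ and $n\ge n_0$, an absolute constant. There is an admissible problem with $d=M=1$ and $\mathsf m(\mathbf x^*)\le1/n$ on which, for an uncorrupted sample, every solution of model (3) has regret at least $1/(8\sqrt n)$ with probability at least $1/20$.*

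By (7), model (4) has regret $O(\log(e/\delta)/n)$ on the same problem.

One might hope that another convex model gives an outlier-proof version of the variance bound, namely

$$\mathcal E(\hat{\mathbf x})\le K\big(\sigma(\mathbf x^*)\sqrt\kappa+M\kappa+M\eta\big). \tag{8}$$

This is impossible with a bounded $K$.

**Theorem 4.** *Let $\delta\le1/20$, $\kappa\le1/2$ and $K\ge1$. If a convex formulation meets the definition of $K$-optimality with (8) in place of (7), then*

$$K^2\log(2K)\ge c\log(1/\kappa).$$

As $\kappa\to0$, the constant $K$ must therefore grow at least like $\sqrt{\log(1/\kappa)/\log\log(1/\kappa)}$. By (5) and Corollary 1, model (4) satisfies (8) with $K=C\sqrt{\log(1/\kappa)}$. So even when variability is measured by the variance, it is within a factor of order $\sqrt{\log\log(1/\kappa)}$ of the best convex formulation.

## 6 Conclusion

For convex Lipschitz losses, the square-root version of maxiance regularization attains the minimax regret and adapts to scale, variability and corruption. Among convex formulations, this property determines the penalty up to constants and a lower-order term.

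The constants are not optimized, and minimaxity refers to the worst case over norms. Theorems 3 and 4 concern one function $\rho$ applied to the raw losses at every scale. They do not cover methods that use a known $M$, preprocess the losses, or move the observations as Wasserstein DRO does.

## Appendix

### EC.1 Proofs

For a binomial variable $N$ with mean $\nu$, we use the Chernoff bounds $\mathbb P(N>3\nu)\le e^{-\nu}$ and $\mathbb P(N<\nu/2)\le e^{-\nu/8}$.

**Proof of Proposition 1.** By scaling and translation, take $M=1$ and $a=0$. Write $V=V_\psi$ and

$$N(\mathbf v)=\int_0^\infty\psi\big(\tfrac12\overline F_{|\mathbf v|}(t)\big)dt.$$

Since $\psi$ is nondecreasing on $[0,1/2]$, $N$ is monotone in $|\mathbf v|$. It is also positively homogeneous. Symmetry and concavity of $\psi$ give

$$V(\mathbf v)=\int_0^\infty\big[\psi(\overline F_{\mathbf v}(t))+\psi(\overline F_{-\mathbf v}(t))\big]dt\le2N(\mathbf v).$$

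Let $\tau_s$ clip each coordinate to $[-s,s]$. Splitting the integral defining $V$ at $\pm s$ gives

$$V(\mathbf v)=V(\tau_s\mathbf v)+V(\mathbf v-\tau_s\mathbf v). \tag{EC.1}$$

Put $\mathbf e=\mathbf z+\tau_1\mathbf y-\tau_2(\mathbf y+\mathbf z)$. If $|y_i|\le1$, then $e_i=0$. If $y_i>1$, then $\tau_2(y_i+z_i)\in[1+z_i,2]$, so $|e_i|\le2$. The case $y_i<-1$ is symmetric. Hence $|\mathbf e|\le2|\tau_1\mathbf y|$.

Using (EC.1) twice and the triangle inequality,

$$\begin{aligned}
V(\mathbf y+\mathbf z)&=V(\mathbf z+\tau_1\mathbf y-\mathbf e)+V(\mathbf y-\tau_1\mathbf y+\mathbf e)\\
&\ge V(\mathbf z)+V(\mathbf y)-2V(\tau_1\mathbf y)-2V(\mathbf e)\\
&\ge V(\mathbf z)+V(\mathbf y)-12N(\tau_1\mathbf y).
\end{aligned}$$

Adding the means proves the claim. □

**Proof of Theorem 1.** Take $M=1$ by scaling. We may assume $n\ge2$, since $\mathcal E\le1$. Fix $(\mathbf x^\circ,a)$ that attains the infimum to within $\kappa$. Let $I$ be the corresponding integral, and let $\hat I$ be the same integral with $\hat{\mathbb P}_n$ in place of $\mathbb P_0$.

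*Step 1: linearization.* We use the decomposition of Carmon et al. [2024]. Extend each loss to the convex 1-Lipschitz function $\inf_{\mathbf x'\in\mathcal X}\{l(\mathbf x',\xi)+\|\mathbf x-\mathbf x'\|\}$ on $\mathbb R^d$. The subdifferential of a finite expectation of convex functions is the expectation of their subdifferentials [Shapiro et al., 2009, Theorem 7.47].

Apply this to $l(\mathbf x,\xi)-l(\mathbf x^*,\xi)$. By optimality of $\mathbf x^*$, there is a measurable $\mathbf g(\xi)\in\partial l(\mathbf x^*,\xi)$, of dual norm at most 1, whose mean $\boldsymbol\mu$ satisfies $\boldsymbol\mu^T(\mathbf x-\mathbf x^*)\ge0$ on $\mathcal X$. Define

$$B_{\mathbf x}(\xi)=l(\mathbf x,\xi)-l(\mathbf x^*,\xi)-\mathbf g(\xi)^T(\mathbf x-\mathbf x^*)\in[0,2].$$

This is 2-Lipschitz in $\mathbf x$, and

$$\mathcal E(\mathbf x)=\boldsymbol\mu^T(\mathbf x-\mathbf x^*)+\mathbb EB_{\mathbf x}, \tag{EC.2}$$

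with both terms nonnegative.

*Step 2: the good event.* The function $s\mapsto\psi(\min\{s,1\}/2)$ is nondecreasing, concave and $\frac14$-Lipschitz, and it vanishes at 0. Apply Lemma EC.1.3 with $w=\log(12/\delta)$ to $|l(\mathbf x^\circ,\xi)-a|$ and to $B_{\mathbf x^\circ}$. With probability at least $1-\delta/3$,

$$\hat I\le3I+C\kappa,\qquad \hat{\mathbb E}_nB_{\mathbf x^\circ}\le3\mathbb EB_{\mathbf x^\circ}+C\kappa. \tag{EC.3}$$

With probability at least $1-\delta$, both (EC.3) and the conclusions of Lemmas EC.1.1 and EC.1.2 hold. This event depends only on the uncorrupted sample. We work on it from now on.

*Step 3: an upper bound.* Let $z_i=l(\hat{\mathbf x},\xi_i)-l(\mathbf x^\circ,\xi_i)$ on the uncorrupted sample, and let $\tilde{\mathbf z}$ be the same vector on the corrupted one. Both lie in $[-1,1]^n$. Corruption changes $\hat I$ by at most $\eta/4$. Optimality of $\hat{\mathbf x}$ and Proposition 1 therefore give $\rho_\psi(\tilde{\mathbf z})\le12\hat I+3\eta$. By (6), $\rho_\psi(\mathbf z)\le\rho_\psi(\tilde{\mathbf z})+3\eta$. Thus

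$$\rho_\psi(\mathbf z)\le36I+C\kappa+6\eta. \tag{EC.4}$$

*Step 4: a lower bound.* Put $\mathbf v=\hat{\mathbf x}-\mathbf x^\circ$ and $\mathbf g_{\mathbf v}=(\mathbf g(\xi_i)^T\mathbf v)_{i\le n}$. Let $\operatorname{sd}$ denote the empirical standard deviation with divisor $n$. Minkowski's inequality, applied to $y_i-\bar y=\int(\mathbf 1\{y_i>t\}-\overline F_{\mathbf y}(t))\,dt$, gives $\operatorname{sd}\le W$. Hence

$$18\sqrt\kappa\operatorname{sd}\le V_\psi+\Gamma_\psi\operatorname{osc}.$$

Since $\operatorname{osc}(\mathbf g_{\mathbf v})\le2$, Lemma EC.1.1 yields $\rho_\psi(\mathbf g_{\mathbf v})\ge\boldsymbol\mu^T\mathbf v-2\Gamma_\psi-C\kappa$.

Now $z_i=\mathbf g(\xi_i)^T\mathbf v+B_{\hat{\mathbf x}}(\xi_i)-B_{\mathbf x^\circ}(\xi_i)$. By (6), Lemma EC.1.2, (EC.3) and (EC.2),

$$\begin{aligned}
\rho_\psi(\mathbf z)&\ge\rho_\psi(\mathbf g_{\mathbf v})+\tfrac12\hat{\mathbb E}_nB_{\hat{\mathbf x}}-\tfrac32\hat{\mathbb E}_nB_{\mathbf x^\circ}\\
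&\ge\boldsymbol\mu^T\mathbf v+\tfrac1{16}\mathbb EB_{\hat{\mathbf x}}-\tfrac92\mathbb EB_{\mathbf x^\circ}-2\Gamma_\psi-C\kappa\\
&\ge\tfrac1{16}\mathcal E(\hat{\mathbf x})-\tfrac92\mathcal E(\mathbf x^\circ)-2\Gamma_\psi-C\kappa.
\end{aligned}$$

Comparing with (EC.4) completes the proof. □

**Lemma EC.1.1.** *Let $n\ge2$, and let $\mathbf g$ have mean $\boldsymbol\mu$ and dual norm at most 1. With probability at least $1-\delta/3$, for all $\mathbf v\in\mathbb R^d$,*

$$|(\hat{\mathbb E}_n\mathbf g-\boldsymbol\mu)^T\mathbf v|\le18\sqrt\kappa\operatorname{sd}(\mathbf g_{\mathbf v})+342\kappa\|\mathbf v\|.$$

*Proof.* Let $D(\mathbf v)$ be the left side, let $s(\mathbf v)$ be the standard deviation of $\mathbf g^T\mathbf v$, and put $\hat s(\mathbf v)=\sqrt{n/(n-1)}\operatorname{sd}(\mathbf g_{\mathbf v})$. Define the norms

$$p=s+18\sqrt\kappa\|\cdot\|,\qquad \hat p=\hat s+27\sqrt\kappa\|\cdot\|.$$

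Take a $\frac14$-net of the sphere $\{p=1\}$, in the norm $p$, with at most $9^d$ points. Put $w=d\log9+\log(12/\delta)\le5n\kappa$.

For i.i.d. variables in $[0,1]$, the square root of the unbiased sample variance deviates from the standard deviation by more than $\sqrt{2w/(n-1)}$ with probability at most $2e^{-w}$ [Maurer and Pontil, 2009, Theorem 10]. Combine this with Bernstein's inequality and a union bound. With probability at least $1-\delta/3$, every net point satisfies

$$|\hat s(\mathbf v)-s(\mathbf v)|\le9\sqrt\kappa\|\mathbf v\|,\qquad D(\mathbf v)\le\sqrt{10\kappa}\,s(\mathbf v)+7\kappa\|\mathbf v\|\le\sqrt{10\kappa}.$$

In particular, $1\le\hat p\le2$ on the net.

The supremum of a seminorm on the sphere is at most $4/3$ times its maximum on the net. So on the sphere, $D\le\frac43\sqrt{10\kappa}$ and $\hat p\le\frac83$, and then $\hat p\ge1-\frac14\cdot\frac83=\frac13$. Thus $D\le4\sqrt{10\kappa}\,\hat p$ everywhere. Finally use $\hat s(\mathbf v)\le\sqrt2\operatorname{sd}(\mathbf g_{\mathbf v})$. □

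**Lemma EC.1.2.** *Let $B_{\mathbf x}\in[0,2]$ be 2-Lipschitz in $\mathbf x\in\mathcal X$. With probability at least $1-\delta/3$, we have $\mathbb EB_{\mathbf x}\le8\hat{\mathbb E}_nB_{\mathbf x}+C\kappa$ for all $\mathbf x\in\mathcal X$.*

*Proof.* For $j\ge0$, put $s_j=2^{-j}$ and take an $s_j/8$-net of $\mathcal X$ with at most $(1+2^{j+4})^d\le e^{(j+3)d}$ points. Put $w_j=(j+3)d+j+\log(6/\delta)$. By Chernoff's bound, with probability at least $1-\delta/3$,

$$\mathbb P_0(B_{\mathbf x'}>\tfrac34s_j)\le2\hat{\mathbb P}_n(B_{\mathbf x'}>\tfrac34s_j)+8w_j/n$$

for all $j$ and all $\mathbf x'$ in the $j$-th net. By the Lipschitz property, every $\mathbf x\in\mathcal X$ then satisfies

$$\mathbb P_0(B_{\mathbf x}>s_j)\le2\hat{\mathbb P}_n(B_{\mathbf x}>s_j/2)+8w_j/n.$$

For $b\in[0,2]$ we have $b\le\sum_js_j\mathbf 1\{b>s_j\}$ and $\sum_js_j\mathbf 1\{b>s_j/2\}\le4b$. Multiply the last display by $s_j$, sum over $j$, and use $\sum_js_jw_j\le Cn\kappa$. □

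**Lemma EC.1.3.** *Let $Y$ be a real random variable and $w\ge1$. With probability at least $1-2e^{-w}$, we have $\hat{\mathbb P}_n(Y>t)\le3\mathbb P_0(Y>t)+3w/n$ for all $t$.*

*Proof.* By the quantile transform it suffices to treat the events $\{U<s\}$ for uniform $U$. At $s=jw/n$, the bound $\hat{\mathbb P}_n(U<s)\le3s$ fails with probability at most $e^{-jw}$. Sum over $j\ge1$, and round a general $s$ up to this grid. □

**Proof of Theorem 2.** We use the standard methods of Assouad and Le Cam [Tsybakov, 2009, Chapter 2]. Let $\mathcal X=[0,1]^d$ with the maximum norm, and let $k\in\{1,d\}$. An observation is either null, with loss 0, or a pair $(j,b)\in\{1,\dots,k\}\times\{0,1\}$, with loss $|x_j-b|$.

For $\omega\in\{0,1\}^k$, give $(j,\omega_j)$ probability $(\alpha+\varepsilon)/k$ and $(j,1-\omega_j)$ probability $\alpha/k$. Then

$$\mathcal E(\mathbf x)=\frac\varepsilon k\sum_{j\le k}|x_j-\omega_j|,\qquad \mathsf m(\mathbf x^*)=\alpha(1-\alpha).$$

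Put $s=\max\{d,\log(1/\delta)\}/(8n)\in[\kappa/16,1/16]$ and $\varepsilon=2\sqrt{\alpha s}+s$, so that $2\alpha+\varepsilon\le1$. Two laws that differ in one bit have Hellinger affinity $1-s/k$. The two errors of any test between them therefore sum to at least $\frac12(1-s/k)^{2n}$. Estimate $\omega$ by rounding $\hat{\mathbf x}$.

If $d\ge\log(1/\delta)$, take $k=d$. The errors sum to at least $3/8$, so under the uniform prior the fraction of wrong bits has mean at least $3/16$. For some $\omega$, that fraction is at least $1/16$ with probability at least $1/8$. The regret is then at least $\varepsilon/32$.

Otherwise take $k=1$. One of the two errors is at least $\frac14e^{-4sn}=\sqrt\delta/4>\delta$, and an error costs at least $\varepsilon/2$.

For the term $\eta$, take $k=1$, $\alpha=0$ and $\varepsilon=\eta/2$. By Markov's inequality, the adversary can make all observations null with probability at least $1/2$. For one value of $\omega$, the regret is therefore at least $\eta/4$ with probability at least $1/4$. The worst of these instances gives the theorem. □

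**Proof of Theorem 3.** *Step 1: reduction to support functions.* Let $\rho^{(s)}(\mathbf y)=\rho(s\mathbf y)/s$. These functions are nondecreasing in $s$ and 1-Lipschitz in the maximum norm. They converge locally uniformly to limits $\rho^{(0)}\le\rho\le\rho^{(\infty)}$ as $s\to0$ and $s\to\infty$. Both limits are positively homogeneous convex formulations. Each is therefore the support function of a compact, convex, permutation-invariant set $\mathcal Q$ of probability vectors.

Both sides of (7) scale linearly with the loss, so every $\rho^{(s)}$ is $K$-optimal. Fix a problem, a corruption and a sequence $s_k$ tending to 0 or to $\infty$. With probability at least $1-\delta$, infinitely many $\rho^{(s_k)}$ have a solution satisfying (7). Any accumulation point of these solutions solves the limit model and satisfies (7). So both limits are $K$-optimal, and it suffices to treat $\rho(\mathbf y)=\max_{\mathbf q\in\mathcal Q}\mathbf q^T\mathbf y$.

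*Step 2: the upper bound.* Fix $T\subset\{1,\dots,n\}$, put $u=|T|/n$, and suppose $u<p<\rho(\mathbf 1_T)$. On the segment $x\in[0,1]$, take $l(x,\xi)=x(\xi-p)$ with $\xi$ Bernoulli$(u)$. Then $x^*=1$ and $\mathsf m(x^*)=u(1-u)$.

Let $\eta=2\sqrt{u(1-u)/n}$. By Chebyshev's inequality, with probability at least $3/4$ the adversary can make the number of ones equal to $|T|$. The objective is then $x(\rho(\mathbf 1_T)-p)$. Its only minimizer is 0, with regret $p-u$. Applying (7) and letting $p\uparrow\rho(\mathbf 1_T)$ gives

$$\rho(\mathbf 1_T)-u\le3K\big(\sqrt{\kappa u(1-u)}+\kappa\big).$$

Write $\mathbf y$ as $(\min_iy_i)\mathbf 1$ plus a nonnegative combination of the indicators of its upper level sets. Sublinearity of $\rho$ gives the upper bound.

*Step 3: the lower bound.* Define

$$\theta=(4000K)^2,\qquad u_j=\theta^j\kappa,\qquad J=\#\{j\ge1:u_j\le1/16\}. \tag{EC.5}$$

Let $\mathbf q^+$ and $\mathbf q^-$ be the vectors from Lemma EC.1.6 for the two signs. Let $\psi^\pm(k/n)$ be the sum of the $k$ largest entries of $\mathbf q^\pm$, minus $k/n$, and interpolate linearly. These functions are concave and nonnegative, and they vanish at 0 and 1. Since $\mathcal Q$ contains all permutations of $\mathbf q^\pm$,

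$$\rho(\mathbf y)\ge\bar y+\int\psi^\pm\big(\overline F_{\mathbf y}(t)\big)dt. \tag{EC.6}$$

For $1\le j\le J$, the lemma gives $\psi^+(s)\ge\sqrt{\kappa u_j}/36$ at some $s\le6u_j$. Passing to complements, it gives the same for $\psi^-(1-s)$ at some $s\le6u_j$. By concavity,

$$\min\{\psi^+(u),\psi^-(1-u)\}\ge\sqrt{\kappa u_j}/72\qquad\text{for }6u_j\le u\le1/2. \tag{EC.7}$$

Given $u\le1/2$, take the largest $j\in\{1,\dots,J\}$ with $6u_j\le u$, or $j=0$ if there is none. Then $u\le8u_{j+1}=8\theta u_j$. In both cases,

$$\min\{\psi^+(u),\psi^-(1-u)\}\ge\tfrac1{72}\Big(\sqrt{\kappa u/(8\theta)}-\kappa\Big),$$

because the right side is nonpositive when $j=0$. Average the two inequalities in (EC.6), whose integrands vanish outside $[\min_iy_i,\max_iy_i]$. This gives the lower bound. □

The first of the remaining lemmas says that outliers at widely separated levels confine the worst-case weights to a face of the ambiguity set.

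**Lemma EC.1.4.** *Let $\mathcal Q_0\subset\mathbb R^n$ be nonempty, compact and convex, and let $\mathbf a_1,\dots,\mathbf a_j\in\mathbb R^n$. Let $\mathcal Q_i=\operatorname{argmax}_{\mathbf q\in\mathcal Q_{i-1}}\mathbf q^T\mathbf a_i$, and let $\chi_i$ be the support function of $\mathcal Q_i$. For every $\epsilon>0$ there are $t_1,\dots,t_j>0$ and $\beta\in\mathbb R$ such that*

$$\Big|\chi_0\Big(\sum_it_i\mathbf a_i+\mathbf z\Big)-\beta-\chi_j(\mathbf z)\Big|\le\epsilon\qquad\text{for all }\mathbf z\in[-1,1]^n.$$

*Proof.* As $t\to\infty$, the function $\chi_{i-1}(t\mathbf a_i+\mathbf z)-t\chi_{i-1}(\mathbf a_i)$ decreases to the directional derivative of $\chi_{i-1}$ at $\mathbf a_i$ in direction $\mathbf z$, which is $\chi_i(\mathbf z)$. By Dini's theorem, the convergence is uniform on compact sets. Choose $t_j$ to get error at most $\epsilon/j$ on $[-1,1]^n$. Then choose $t_{j-1}$ to get the same error on $t_j\mathbf a_j+[-1,1]^n$, and continue down to $t_1$. □

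**Lemma EC.1.5.** *Let $\delta\le1/20$, $10^7\kappa\le u\le1/16$ and $\varsigma\in\{-1,1\}$. Let $A_{k,s}$, for $k\le d$ and $s=\pm1$, be disjoint events of probability $u/d$. For $\mathbf v\in\{\pm1\}^d$ with $v_1=1$, put $A_{\mathbf v}=\bigcup_kA_{k,v_k}$. Then, with probability greater than $3\delta$,*

$$Z:=\max_{\mathbf v}\ \varsigma\big(u-\hat{\mathbb P}_n(A_{\mathbf v})\big)\ge\sqrt{u\kappa}/12.$$

*Proof.* Put $L=\log(1/\delta)$. There are three cases.

(a) Suppose $\max\{d,L\}<54$. The threshold is at most one standard deviation of a single $\hat{\mathbb P}_n(A_{\mathbf v})$. By the Berry–Esseen theorem, the probability is at least $\Phi(-1)-(nu(1-u))^{-1/2}>0.15$, where $\Phi$ is the standard normal distribution function.

(b) Suppose $L\ge\max\{d,54\}$. If $\epsilon,u\in(0,1/2]$ and $\epsilon^2un\ge3$, a binomial$(n,u)$ variable deviates from its mean by at least $\epsilon un$, in either prescribed direction, with probability at least $e^{-9\epsilon^2un}$ [Klein and Young, 2015]. Take $\epsilon^2un=L/18$. Then $Z\ge\sqrt{uL/(18n)}\ge\sqrt{u\kappa}/6$ with probability at least $\sqrt\delta>3\delta$.

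(c) Suppose $d\ge\max\{L,54\}$. Let $D$ be the difference between the counts of $A_{2,1}$ and $A_{2,-1}$. Maximizing coordinate by coordinate gives $\mathbb EZ=\frac{d-1}{2n}\mathbb E|D|$. With $\nu=\mathbb ED^2=2un/d\ge1$, we have $\mathbb ED^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|D|\ge\sqrt\nu/2$, so $\mathbb EZ\ge\frac14\sqrt{ud/n}$.

Resampling one observation changes $Z$ by at most $1/n$, and changes it with probability at most $4u$. The Efron–Stein inequality gives $\operatorname{Var}Z\le2u/n$. By Cantelli's inequality, $Z\ge\frac18\sqrt{ud/n}\ge\sqrt{u\kappa}/12$ with probability at least $d/(d+128)>1/4$. □

**Lemma EC.1.6.** *Let $\delta\le1/20$, and let the support function $\rho$ of $\mathcal Q$ be a $K$-optimal convex formulation. Use the notation (EC.5). For each $\varsigma\in\{-1,1\}$ there are $\mathbf q\in\mathcal Q$ and disjoint index sets $S_1,\dots,S_J$ such that*

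$$|S_j|\le6nu_j,\qquad \varsigma\big(\mathbf q(S_j)-|S_j|/n\big)\ge\sqrt{\kappa u_j}/36\qquad(1\le j\le J).$$

*Proof.* We construct the sets by induction. Put $\mathcal Q_0=\mathcal Q$ and $\mathcal Q_i=\operatorname{argmax}_{\mathbf q\in\mathcal Q_{i-1}}\varsigma\mathbf q(S_i)$. We ensure that the $i$-th inequality holds on all of $\mathcal Q_i$. Any $\mathbf q\in\mathcal Q_J$ then proves the lemma.

Suppose $S_1,\dots,S_j$ are given, with $0\le j<J$. Set

$$u=u_{j+1},\qquad \gamma=\sqrt{u\kappa}/24,\qquad p=u-\varsigma\gamma.$$

Take $t_1,\dots,t_j$ from Lemma EC.1.4 with $\mathbf a_i=\varsigma\mathbf 1_{S_i}$ and $\epsilon=\gamma/8$.

*The problem.* Let $\mathcal X=\{\mathbf x:0\le x_1\le1,\ |x_k|\le x_1\text{ for all }k\}$. There are three kinds of observation:

| Observation | Probability | Loss |
|---|---|---|
| cell $(k,s)$, $k\le d$, $s=\pm1$ | $u/d$ | $\varsigma\big(\frac12(x_1+sx_k)-px_1\big)$ |
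| outlier of type $i\le j$ | $\lvert S_i\rvert/n$ | $\varsigma(t_i-px_1)$ |
| null | the remainder | $-\varsigma px_1$ |

Each loss is affine and varies by at most 1 on $\mathcal X$. The problem is therefore admissible with $M=1$, in the norm whose unit ball is $\mathcal X-\mathcal X$. We have $\mathcal E(\mathbf x)=\gamma x_1$ and $\mathbf x^*=\mathbf 0$. The loss at $\mathbf x^*$ vanishes except on outliers, so $\mathsf m(\mathbf x^*)\le\sum_{i\le j}|S_i|/n\le8u_j$.

*The corruption.* Let $N_i$ count the outliers of type $i$, and put $w_i=\log(1/\delta)+j-i+2\le(j-i+2)n\kappa$. By Bernstein's inequality, outside an event of probability $\sum_i2e^{-w_i}\le\delta$,

$$\sum_{i\le j}\big|N_i-|S_i|\big|\le\sum_{i\le j}\big(\sqrt{2|S_i|w_i}+w_i\big)\le5n\sum_{i\le j}(j-i+2)\sqrt{u_i\kappa}\le30n\sqrt{u_j\kappa}.$$

Outside a further event of probability $e^{-2un}\le\delta$, at most $6un$ observations are cells.

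When both bounds hold, an adversary with $\eta=30\sqrt{u_j\kappa}$ can make every $N_i$ equal to $|S_i|$. It turns surplus outliers into nulls and nulls into missing outliers, and it leaves the cells untouched. There are enough nulls because $6u+8u_j<1$. When either bound fails, it does nothing.

*Using optimality.* By (7), outside an event of probability $\delta$, some solution satisfies

$$\gamma\hat x_1\le34K\sqrt{u_j\kappa}\le\gamma/4.$$

The event in Lemma EC.1.5 has probability greater than $3\delta$. So there is a sample in that event which avoids all three exceptional events. Fix it, and reorder the corrupted data so that the outliers of type $i$ occupy $S_i$.

The loss vector is now $\sum_it_i\mathbf a_i+\mathbf z(\mathbf x)$, where $\mathbf z$ is linear and maps $\mathcal X$ into $[-1,1]^n$. Put $f(\mathbf x)=\chi_j(\mathbf z(\mathbf x))$. Lemma EC.1.4 gives $f(\hat{\mathbf x})\le\min_{\mathcal X}f+\gamma/4$. Since $4\hat{\mathbf x}\in\mathcal X$ and $f$ is positively homogeneous,

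$$\min_{\mathcal X}f\le4f(\hat{\mathbf x})\le4\min_{\mathcal X}f+\gamma.$$

Hence $f\ge-\gamma/3$ on $\mathcal X$.

Let $\mathbf v$ attain the maximum in Lemma EC.1.5, and let $T$ index the observations in $A_{\mathbf v}$. Then $\mathbf v\in\mathcal X$ and $\mathbf z(\mathbf v)=\varsigma(\mathbf 1_T-p\mathbf 1)$. Also $\varsigma(u-|T|/n)\ge2\gamma$. It follows that

$$\max_{\mathbf q\in\mathcal Q_j}\varsigma\big(\mathbf q(T)-|T|/n\big)=f(\mathbf v)+\varsigma(p-|T|/n)\ge-\frac\gamma3+\gamma=\frac{\sqrt{u\kappa}}{36}.$$

The set $T$ is disjoint from $S_1,\dots,S_j$ and has at most $6un$ elements. Take $S_{j+1}=T$. □

**Proof of Proposition 2.** Let $\mathcal Q_1$ be the set of maximizers of $q_1$ over the ambiguity set in (3). We claim that every $\mathbf q\in\mathcal Q_1$ has $q_i\le1/n$ for all $i\ge2$.

Suppose instead that $q_i>1/n$. Since $q_1\ge1/n$, some $q_k$ is below $1/n$. Moving a little mass from $i$ to $k$ strictly lowers the divergence. By continuity of ϕ on $(0,\infty)$, a further small mass can then be moved from $i$ to 1. This contradicts the maximality of $q_1$.

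Let $\gamma=1/(4\sqrt n)$ and $p=\frac{n-1}{2n}-\gamma$. On $[0,1]$, let the loss be $t-px$ with probability $1/n$. Otherwise let it be $(1-p)x$ or $-px$, with equal probabilities. Then $\mathcal E(x)=\gamma x$ and $\mathsf m(0)\le1/n$. Choose $t$ by Lemma EC.1.4 with $\mathbf a_1=\mathbf 1_{\{1\}}$ and $\epsilon=\gamma/4$.

Let $T$ index the losses $(1-p)x$. Consider the event that exactly one loss is $t-px$ and that $|T|/n\le p-\gamma$. Its probability does not depend on ϕ or $r$, and it tends to $e^{-1}\Phi(-1)>1/20$. On this event, place the outlier first. Up to an additive constant and an error of $\gamma/4$, the objective is linear in $x$ with slope

$$\max_{\mathbf q\in\mathcal Q_1}\mathbf q(T)-p\le|T|/n-p\le-\gamma.$$

Every solution therefore has $\hat x\ge1/2$, and so has regret at least $\gamma/2$. □

**Proof of Theorem 4.** Step 1 of the proof of Theorem 3 applies equally to (8), so assume that $\rho$ is a support function. By (5), it is $K$-optimal, so (EC.6) and (EC.7) hold. It suffices to show $J\le CK^2$, because $u_{J+1}>1/16$ gives $\log(1/\kappa)\le\log16+(J+1)\log\theta$.

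Assume $H=J-1\ge1$. For $U$ uniform on $[0,1]$, define

$$Y=\sum_{j=1}^H\tfrac12\sqrt{u_1/u_j}\ \mathbf 1\{U\le12u_j\}\in[0,1].$$

Then $\mathbb EY^2\le6u_1\sum_{i\le j\le H}\sqrt{u_i/u_j}\le12Hu_1$.

Since $nu_j\ge\theta^j$, Chernoff's bounds show that, with probability at least $7/8$, we have $6u_j\le\hat{\mathbb P}_n(U\le12u_j)\le36u_j\le1/2$ for all $j\le H$. By Chebyshev's inequality, $\hat{\mathbb E}_nY\ge\mathbb EY-7\sqrt{Hu_1\kappa}$ with probability at least $3/4$. The events defining $Y$ are nested, so (EC.6) and (EC.7) give, with probability at least $5/8$,

$$\rho(Y_1,\dots,Y_n)\ge\mathbb EY+b,\qquad b=\sqrt{u_1\kappa}\,\big(H/144-7\sqrt H\big).$$

If $b\le0$, then $H\le C$. Otherwise put $p=\mathbb EY+b/2$, which is at most 1 by the last display. Take $l(x,Y)=x(Y-p)$ on $[0,1]$, with $\eta=0$. Here $x^*=1$ and $\sigma^2(x^*)\le12Hu_1$. With probability at least $5/8$, the only solution of (2) is 0, with regret $b/2$. By (8),

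$$b/2\le K\big(\sqrt{12Hu_1\kappa}+\kappa\big)\le5K\sqrt{Hu_1\kappa}.$$

Thus $\sqrt H\le144(7+10K)$, and $J\le CK^2$. □

## References

A. Bennouna and B. P. G. Van Parys. Learning and decision-making with data: Optimal formulations and phase transitions. arXiv:2109.06911, 2021.

D. Bertsimas and D. B. Brown. Constructing uncertainty sets for robust linear optimization. *Operations Research*, 57(6):1483–1495, 2009.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In *AISTATS*, 2024.

C. Cortes, S. Greenberg, and M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. *Annals of Mathematics and Artificial Intelligence*, 85:45–70, 2019.

E. del Barrio, E. Giné, and C. Matrán. Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Annals of Probability*, 27(2):1009–1071, 1999.

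C. Dellaporta, A. Barp, and F.-X. Briol. MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064, 2026.

J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20(68):1–55, 2019.

G. Jin, R. J. A. Laeven, and H. Lam. A new distributionally robust optimization model based on maxiance regularization. Manuscript.

P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4):1154–1172, 2015.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

D. K. Mulumudi, P. Manupriya, G. Aminian, and A. Raj. On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053, 2026.

S. Nietert, Z. Goldfeld, and S. Shafiee. Outlier-robust Wasserstein DRO. In *NeurIPS*, 2023.

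A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming*. SIAM, 2009.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. *Management Science*, 67(6):3387–3402, 2021.

S. Wang. An actuarial index of the right-tail risk. *North American Actuarial Journal*, 2(2):88–101, 1998.

R. Zhai, C. Dan, J. Z. Kolter, and P. Ravikumar. DORO: Distributional and outlier robust optimization. In *ICML*, 2021.
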